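# A Short Proof of the Run-To-Completion Reduction and the Side Conditions It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In run-to-completion (RTC) control, a controller and its environment take turns, each performing a sequence of actions. Abd Alrahman, Braberman, D'Ippolito, Piterman and Uchitel reduce this problem to standard control by adding actions that hand over the turn. We give a short proof of their reduction theorem for all goals in fluent linear temporal logic. The theorem needs three side conditions, which the original proof leaves implicit. The environment must have the first turn. The goal must not see the added actions. The environment model must be deterministic, or at least its past actions must determine whether some controllable action is available. We show that the statement is false if any one of these conditions is dropped. After two small changes to the reduction, the same proof dispenses with the first and the third.

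## I. Introduction

Controller synthesis, as studied in Reactive Synthesis [2] and Supervisory Control [3], starts from a model of an environment and a goal, and builds a controller that guarantees the goal. In a discrete event system the environment is also the scheduler. It can therefore keep the controller from ever finishing a response that takes several actions.

RTC control [1] removes this advantage. The controller may hold the environment back while it completes a response, and fairness conditions keep either party from acting forever. The main theorem of [1, Thm. 6.1] says that an RTC problem is solvable exactly when a certain standard problem is. In that problem the turn changes hands through explicit *yield* actions.

In this paper, we give a shorter proof of this theorem. It has three ingredients.

1. In both problems, a fairness condition fails exactly when the execution ends in a *flood*, a suffix in which one party keeps acting while the other waits. A flood contains no yields, so it can be copied from one problem to the other.
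2. To pass from RTC control to standard control, it suffices to add self-loops to the controller and record whose turn it is. The controller yields only when it has nothing to do.
3. In the other direction, a single rule absorbs the yields into the action that follows them.

Read literally, the statement in [1] is false. It needs the environment to move first, the goal to ignore yields, and a restriction on nondeterminism. The proof in [1] relies on an assumption of each kind, and we give a counterexample for each. We prove the theorem under these conditions, with no restriction on the goal or on the nondeterminism of controllers. We also show that a slightly modified reduction needs only the second condition.

Sect. II fixes notation and Sect. III presents three small environments. Sect. IV defines the two problems and the side conditions, and Sect. V uses the examples to show that none of the conditions can be dropped. Sect. VI states the results, and Sect. VII concludes and discusses earlier work. The Appendix contains the complete proof.

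## II. Background

### A. Doubly-Labelled Transition System (DLTS)

**Definition 2.1** *(DLTS).* A DLTS consists of a finite set of states, an initial state, a finite alphabet of actions, a set of transitions $q\xrightarrow{\ell}q'$, and a labelling of states by propositions.

For a set $B$ of actions, $B(q)$ denotes the actions of $B$ enabled at $q$. A DLTS is *deterministic* if each state has at most one successor per action. It is *deadlock free* if every reachable state enables an action. An *execution* is a maximal path $q_0,\ell_0,q_1,\ell_1,\dots$ from the initial state.

**Definition 2.2** *(Parallel Composition).* The states of $T_1\|T_2$ are pairs of states, and they carry the propositions of both components. An action in both alphabets is taken jointly. Any other action moves only the component that has it.

### B. Fluent Linear Temporal Logic

A *transition fluent* [4] is a Boolean variable given by an initial value, a set of actions that make it true, and a disjoint set of actions that make it false. At position $i$ of an execution it has the value reached after $\ell_0,\dots,\ell_i$. Propositions at position $i$ are read in $q_i$. The fluent $\dot\ell$ holds exactly when $\ell_i=\ell$, and $\dot B$ abbreviates $\bigvee_{\ell\in B}\dot\ell$.

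FLTL formulas are built from fluents and propositions with Boolean connectives and the until operator, from which $\Box$ and $\Diamond$ are derived. As in [1], there is no next operator, and a user's *goal* $\varphi$ mentions only transition fluents. Its truth therefore depends only on the sequence of actions.

### C. Controller Synthesis

The alphabet $A=U\uplus C$ of an environment $E$ is split into uncontrollable and controllable actions. A controller is a DLTS over the same alphabet.

**Definition 2.3** *(Standard Control).* A controller $N$ is *legal* for $E$ if every reachable state $(q,n)$ of $E\|N$ satisfies $U(q)\subseteq U(n)$ and $C(n)\subseteq C(q)$. It *solves* $\langle E,\varphi,C\rangle$ if it is legal, $E\|N$ is deadlock free, and all executions of $E\|N$ satisfy $\varphi$.

## III. Motivating Examples

Making turns explicit can change a control problem in three ways. In the following environments $a$ is controllable, $b$ is uncontrollable, $s_0$ is initial, and all transitions are listed.

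- $E_1$ has $s_0\xrightarrow{a}s_1\xrightarrow{a}s_1$ and $s_0\xrightarrow{b}s_2$, with goal *true*. The controller avoids a deadlock only if it moves first.
- $E_2$ has $s_0\xrightarrow{a}s_0$, with goal $\dot a$. The goal refers to the first position, which a yield would occupy.
- $E_3$ has $s_0\xrightarrow{b}s_1\xrightarrow{b}s_1$ and $s_0\xrightarrow{b}s_2\xrightarrow{a}s_2$, with goal *true*. After the first $b$ the controller does not know the state, and a yield could reveal it.

## IV. Problem Statement

The four definitions of this section are those of [1]. We write $s$ and $m$ for the current states of the environment $E$ and of a controller $M$, and $s_0,m_0$ for their initial states. A condition in square brackets is a state proposition.

**Definition 4.1** *(RTC Legality).* $M$ is *RTC legal* for $E$ if every reachable state $(s,m)$ of $E\|M$ satisfies the following.

- **(R1)** If $U(m)\ne\emptyset$, then $U(s)\subseteq U(m)$.
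- **(R2)** If some $U$-transition of $M$ ends in $m$, then $U(s)\subseteq U(m)$.
- **(R3)** $C(m)\subseteq C(s)$.

**Definition 4.2** *(RTC Control).* $M$ *solves* the RTC problem $\varepsilon=\langle E,\varphi,C\rangle$ if it is RTC legal, $E\|M$ is deadlock free, and all executions of $E\|M$ satisfy $\psi_c\wedge(\psi_e\to\varphi)$, where
$$\psi_c=\Box\Diamond\big(\dot U\vee[U(s)=\emptyset]\big),\qquad \psi_e=\Box\Diamond\big(\dot C\vee[C(m)=\emptyset]\big).$$

The reduction adds two *yields*, $\gamma_E$ and $\gamma_C$. Let $U^+=U\cup\{\gamma_E\}$ and $C^+=C\cup\{\gamma_C\}$.

**Definition 4.3** *(Yield DLTS and Livelock Removal).* The DLTS $Y$ has two states, called *sides*: $e$, which is initial, and $c$. It has loops for $U$ at $e$, loops for $C$ at $c$, and transitions $e\xrightarrow{\gamma_E}c$ and $c\xrightarrow{\gamma_C}e$. The DLTS $E^+=\mathit{live}(E\|Y)$ is $E\|Y$ with some yields deleted. Its transitions are
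$$
\begin{array}{ll}
(s,e)\xrightarrow{\ell}(s',e)\ \text{ if } \ell\in U \text{ and } s\xrightarrow{\ell}s', &\qquad (s,e)\xrightarrow{\gamma_E}(s,c)\ \text{ if } C(s)\neq\emptyset,\\[2pt]
(s,c)\xrightarrow{\ell}(s',c)\ \text{ if } \ell\in C \text{ and } s\xrightarrow{\ell}s', &\qquad (s,c)\xrightarrow{\gamma_C}(s,e)\ \text{ if } U(s)\neq\emptyset.
\end{array}
$$

The fluents $\mathrm{en}_e$ and $\mathrm{en}_m$ track the side. They hold at the positions whose step ends on side $e$ and on side $c$, respectively.

**Definition 4.4** *(Reduced Problem).* The standard problem $\varepsilon^+$ is $\langle E^+,\varphi^+,C^+\rangle$, where
$$\varphi^+=\Box\Diamond\big(\mathrm{en}_e\vee[U(s)=\emptyset]\big)\ \wedge\ \Big(\Box\Diamond\big(\mathrm{en}_m\vee[C(s)=\emptyset]\big)\to\big(\Box\Diamond\dot A\to\varphi\big)\Big).$$
Here $\dot A$ holds exactly at the positions whose action is not a yield.

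To these definitions we add three side conditions.

- **(A1)** *First turn.* An RTC solution must also satisfy $U(s_0)\subseteq U(m_0)$.
- **(A2)** *Invisible yields.* Inside $\varphi^+$, the goal $\varphi$ is evaluated on the execution with its yields erased.
- **(A3)** *Observable availability.* If one word leads from $s_0$ to both $s$ and $s'$, then $C(s)=\emptyset$ if and only if $C(s')=\emptyset$.

Conditions (A1) and (A2) fix how the problems are read. Only (A3) restricts $E$, and every deterministic $E$ satisfies it.

Under (A2), $\varepsilon^+$ is still an FLTL problem. Let the fluents of $\varphi$ be unaffected by yields, and replace $\varphi$ by $\neg\dot A\ \mathsf{until}\ (\dot A\wedge\varphi)$. After the first action of $A$, a yield only repeats the previous values of these fluents. Formulas without next cannot detect finite repetitions [5].

## V. Examples Revisited

Each example refutes the equivalence of $\varepsilon$ and $\varepsilon^+$ when one condition is dropped and the other two are kept.

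*Without (A1).* The one-state controller with an $a$-loop solves the RTC problem for $E_1$. In $E_1^+$, no legal controller can block the initial $b$, which leads to a deadlock.

*Without (A2).* The same controller solves the RTC problem for $E_2$. The only execution of $E_2^+$ reads $\gamma_Ea^\omega$. It satisfies both premises in $\varphi^+$, but $\dot a$ fails at position $0$.

*Without (A3).* The controller with transitions $n_0\xrightarrow{b}n_0$ and $n_0\xrightarrow{\gamma_E}n_1\xrightarrow{a}n_1$ solves the reduced problem for $E_3$. It is legal, and its executions $b^\omega$ and $b\gamma_Ea^\omega$ satisfy $\varphi^+$. An RTC solution would have a transition $m_0\xrightarrow{b}m$, making both $(s_1,m)$ and $(s_2,m)$ reachable. Then (R3) at $(s_1,m)$ forbids $a$ at $m$, so $(s_2,m)$ is a deadlock.

The proof in [1] makes a corresponding assumption in each case. Its controller for $\varepsilon^+$ starts on side $e$ and enables only those actions of $U$ that $M$ enables initially, so its legality requires (A1). It treats executions that agree on the actions of $A$ as agreeing on $\varphi$, which is (A2). Finally, it takes each controller state to contain the current state of $E$. This is harmless for deterministic $E$, but no solution for $E_3$ can have this form.

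## VI. Analysis

**Theorem 6.1** *(Correctness of the Reduction).* Let $E$ be a DLTS and $\varphi$ an FLTL goal, and adopt (A1) and (A2). If the RTC problem $\varepsilon$ has a solution, then so does the standard problem $\varepsilon^+$. If $E$ satisfies (A3), in particular if $E$ is deterministic, then the converse holds as well.

The proof is in the Appendix. Its converse part uses (A3) only to arrange that the controller enables $\gamma_E$ just where $E^+$ does. A solution that already has this property can be translated for any $E$.

**Corollary 6.1.** Adopt (A1) and (A2), and let $E$ be any DLTS. Suppose that $M^+$ solves $\varepsilon^+$ and that, in the reachable states of $E^+\|M^+$, it enables $\gamma_E$ only if $E^+$ does. Then $\varepsilon$ has a solution with at most twice as many states as $M^+$. This solution is deterministic if $M^+$ is.

*Proof.* Since $Y$ is deterministic and follows every execution of $E^+$, the controller $M^+\|Y$ also solves $\varepsilon^+$. It satisfies (T1) and (T2) of the Appendix, so Step 2 there applies. That step keeps the set of states and uses one word $w$ for each state and action. ∎

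This covers the solutions treated in the proof in [1], whose states record the state of $E^+$. Such a solution meets the hypothesis once its unused transitions are deleted.

Conditions (A1) and (A3) can be removed by changing the reduction.

**Corollary 6.2.** Change $\varepsilon^+$ in two ways. Start $Y$ on side $c$, swapping the initial values of $\mathrm{en}_e$ and $\mathrm{en}_m$ accordingly, and keep $(s,e)\xrightarrow{\gamma_E}(s,c)$ for every $s$. Adopt only (A2). Then, for every DLTS $E$ and FLTL goal $\varphi$, the RTC problem of Definition 4.2 has a solution if and only if the changed problem does.

*Proof.* In the Appendix, (A1) appears only in connection with an initial state on side $e$, and there is no longer such a state. Step 1 can take $N=M^+\|Y$, for which (T2) is now automatic. The rest of the proof requires that $E^+$ enable $\gamma_E$ at $(s,e)$ when $C(s)\ne\emptyset$, but never uses the converse. It therefore applies unchanged. ∎

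## VII. Concluding Remarks and Future Directions

Under (A1)–(A3), the correctness of the RTC reduction comes down to matching floods between two systems. The goal plays no part in the argument beyond being a property of action sequences. We have not revisited the GR(1) results or the complexity bound of [1].

Stronger notions of fairness are proposed in [1]. A suffix that violates one of them may contain yields, so extending the present argument to them would need a further idea.

### A. Related works

The RTC problem, the reduction and the theorem are due to Abd Alrahman et al. [1], and theirs is the only earlier proof we know. Its forward direction uses three copies of each controller state, six families of transitions, and an auxiliary execution padded with extra yields. These are replaced here by two kinds of self-loops and Lemma A.1.

Our backward translation is theirs, including the key idea of passing through $\gamma_E\gamma_C$ before an uncontrollable action whenever possible. We state its five families of transitions as one rule and verify it through floods. The word "flooding" is used informally in [1].

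Absorbing hidden actions into the next visible one is familiar from Milner's weak transitions [7], and the subset construction is that of Rabin and Scott [6]. Winning conditions that prevent either player from winning by stopping time were studied for timed games by de Alfaro et al. [8]. Reniers and Cai [9] study supervisors that preempt uncontrollable events by forcing others, with nonblocking rather than temporal goals.

## Appendix

We first put the two winning conditions in a common form. Consider an infinite execution of $E\|M$ or of $E^+\|N$.

- A *$C$-flood* is a suffix in which every step takes an action of $C$ at a state with $U(s)\ne\emptyset$.
- A *$U$-flood* is a suffix in which every step takes an action of $U$ at a state with $C(m)\neq\emptyset$ (in $E\|M$), or with $C(s)\ne\emptyset$ (in $E^+\|N$).

**Lemma A.1** *(Floods).* An execution with infinitely many actions of $A$ satisfies its winning condition, $\psi_c\wedge(\psi_e\to\varphi)$ or $\varphi^+$, if and only if

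1. it has no $C$-flood, and
2. it has a $U$-flood or satisfies $\varphi$.

Every other infinite execution of $E^+\|N$ satisfies $\varphi^+$.

*Proof.* The negations of $\psi_c$ and $\psi_e$ assert that there is a $C$-flood and a $U$-flood, respectively. The first conjunct of $\varphi^+$ fails exactly when the execution eventually stays on side $c$ with $U(s)\ne\emptyset$. Staying on side $c$ means taking only actions of $C$, so this is a $C$-flood. Symmetrically, the premise containing $\mathrm{en}_m$ fails exactly when there is a $U$-flood. An execution with finitely many actions of $A$ has no $C$-flood and falsifies $\Box\Diamond\dot A$. ∎

### Proof of Theorem 6.1

**($\Rightarrow$)** Let $M$ solve $\varepsilon$. Add to $M$ a $\gamma_E$-loop at every state, and a $\gamma_C$-loop at every state with $C(m)=\emptyset$. Let $N$ be the composition of the result with $Y$.

The two copies of $Y$ in $E^+\|N$ move together, so we write its states as $(s,m,x)$, where $x$ is the side. Yields leave $(s,m)$ unchanged, and all other steps are steps of $E\|M$. Hence $(s,m)$ is reachable in $E\|M$ whenever $(s,m,x)$ is reachable. Such a pair is not a deadlock, so (R1) gives
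$$C(m)=\emptyset\quad\Longrightarrow\quad\emptyset\ne U(s)\subseteq U(m).\tag{1}$$

- *$N$ is legal.* On side $e$, $N$ enables $\gamma_E$ and nothing in $C^+$. A state on this side is initial, or is entered by an action of $U$, or is entered by $\gamma_C$. Then $U(s)\subseteq U(m)$ by (A1), (R2) or (1), respectively.

  On side $c$, $E^+$ enables nothing in $U^+$. Here $N$ enables the actions of $C(m)$ if there are any, and otherwise $\gamma_C$. These are enabled in $E^+$ by (R3) and (1).

- *$E^+\|N$ is deadlock free.* We have just found a move on side $c$. On side $e$, one of $U(s)$ and $C(s)$ is nonempty. So $E^+$ enables an action of $U^+$, and $N$ allows it.

- *$\varphi^+$ holds.* By Lemma A.1, we need only consider an execution $\pi^+$ with infinitely many actions of $A$. Erasing its yields gives an execution $\pi$ of $E\|M$. A $C$-flood of $\pi^+$ would be a $C$-flood of $\pi$, so there is none.

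  If $\varphi$ fails, then $\pi$ has a $U$-flood, along which $C(m)\neq\emptyset$. The corresponding suffix of $\pi^+$ therefore contains no $\gamma_C$. It contains no $\gamma_E$ either, since no action of $U$ could follow one. As $C(s)\supseteq C(m)\ne\emptyset$, this suffix is a $U$-flood of $\pi^+$.

**($\Leftarrow$)** Let $M^+$ solve $\varepsilon^+$.

**Step 1.** We obtain a solution $N$ of $\varepsilon^+$ with two properties.

- **(T1)** Each state of $N$ has a side, and the initial state and transitions of $N$ project to those of $Y$.
- **(T2)** In the reachable states of $E^+\|N$, $N$ enables $\gamma_E$ only if $E^+$ does.

Take $N=M^+\|D$, where $D$ is the subset automaton of $E^+$. A word leads $D$ to the set of states that $E^+$ can reach on that word, provided this set is nonempty. (For deterministic $E$, one can take $D=E^+$.) Since $D$ is deterministic and never blocks $E^+$, $N$ is again a solution. The members of a state of $D$ all lie on one side, which gives (T1). By (A3) they agree on whether $\gamma_E$ is enabled, which gives (T2).

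**Step 2.** Let $W=\{\lambda,\gamma_E,\gamma_C,\gamma_E\gamma_C\}$, where $\lambda$ is the empty word. Give $M$ the states and the initial state of $N$, and the following transitions for $\ell\in A$.

> $M$ has $n\xrightarrow{\ell}n'$ if $N$ has a path $n\xrightarrow{w\ell}n'$, where $w$ is the longest word of $W$ such that $w\ell$ labels a path from $n$.

By (T1), this word is unique when it exists. We write $U_M(n)$ and $C_M(n)$ for the actions that $M$ enables at $n$.

Call $(s,n)$ *good* if $((s,x),n)$ is reachable in $E^+\|N$, where $x$ is the side of $n$. From a good pair, $E^+$ can follow every yield of $N$: it follows $\gamma_C$ by legality and $\gamma_E$ by (T2). So yields of $N$ lead from good pairs to good pairs with the same $s$.

Together with (T1), this shows that each step of $E\|M$ from a good pair *expands* into a path of $E^+\|N$ labelled $w\ell$. Hence every reachable state $(s,n)$ of $E\|M$ is good. Since $N$ is legal, such a state also satisfies
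$$\text{some } w\in W \text{ leads from } n \text{ to side } e\quad\Longrightarrow\quad U(s)\subseteq U_M(n).\tag{2}$$

- *$M$ is RTC legal.* $N$ enables actions of $U$ only on side $e$, so (2) gives (R1). The targets of $U$-transitions and the initial state lie on side $e$, so (2) with $w=\lambda$ gives (R2) and (A1). An action of $C_M(n)$ is enabled by $N$ at a good pair with the same $s$, so legality of $N$ gives (R3).

- *$E\|M$ is deadlock free.* Take an infinite path of $E^+\|N$ from a good pair $(s,n)$. If it begins with $\ell$ or $\gamma_E\ell$ for some $\ell\in A$, then $E\|M$ enables $\ell$ at $(s,n)$. Otherwise it begins with $\gamma_C$ or $\gamma_E\gamma_C$. Then $U(s)\ne\emptyset$ by the definition of $E^+$, and (2) provides a move.

- *$\psi_c\wedge(\psi_e\to\varphi)$ holds.* Expand an execution $\pi$ of $E\|M$ into an execution $\pi^+$ of $E^+\|N$, and apply Lemma A.1 to both.

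  Suppose that $\pi$ has a $C$-flood. After its first step the flood stays on side $c$, where an action of $C$ expands with $w=\lambda$. So $\pi^+$ has a $C$-flood, which is impossible.

  If $\varphi$ fails, then $\pi^+$ has a $U$-flood. Thus, from some point on, every step $(s,n)\xrightarrow{\ell}(s',n')$ of $\pi$ has $\ell\in U$, $C(s)\ne\emptyset$ and $w=\lambda$. At such a step $E^+$ enables $\gamma_E$, so $N$ has a transition $n\xrightarrow{\gamma_E}n_1$. If $n_1$ enabled $\gamma_C$, then by legality $\gamma_E\gamma_C\ell$ would label a path from $n$, contradicting the maximality of $w$. Since the good pair $(s,n_1)$ is not a deadlock of $E^+\|N$, the state $n_1$ enables an action of $C$. Hence $C_M(n)\neq\emptyset$, and these steps form a $U$-flood of $\pi$. ∎
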